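# Admissible correlation functions for circular spatial errors and the largest Matérn smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In spatial regression with a circular response, dependence can be specified through the covariances of the sine and the cosine of the errors. These two processes are tied by the identity $\sin^2+\cos^2=1$, so a positive definite specification need not correspond to any error process. This paper studies which correlation models can occur when the errors have mean resultant length $\ell\in(0,1)$. The Gaussian model is shown to be impossible, and the fastest possible order of spectral decay is found. The Matérn model is shown to be possible exactly up to a finite smoothness $\nu_d(\ell)$, where $d$ is the spatial dimension. For dispersed errors, $\nu_d(\ell)=\ell^{-4/d+o(1)}$ as $\ell\to0$. For concentrated errors, $\nu_d(\ell)$ has the exact order $\Lambda^2/\log\Lambda$ as $\ell\to1$, where $\Lambda=-\log(1-\ell)$.

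*Keywords:* Circular data, Cosineogram, Matérn correlation, Realizability, Spatial correlation

## 1 Introduction

Directions of waves, winds and currents are angles recorded at spatial locations, and nearby measurements tend to be similar. One way of modeling this dependence is to transform a latent Gaussian field. For instance, Jona-Lasinio et al. (2012) and Hazra (2026) wrapped a real field around the circle, and Wang and Gelfand (2014) projected a bivariate one. Any positive definite function can then serve as the latent covariance.

Other approaches place the correlation model on the angles themselves. Morphet (2009) based circular kriging on the mean cosine of the angle between two observations, and fitted exponential, Gaussian and spherical shapes to it. Meilán-Vila et al. (2021) studied kernel estimators of a circular trend surface, assuming that the sine and the cosine of the errors have prescribed short-range correlation functions. This formulation raises a preliminary question: *for which correlation functions does such an error process exist?*

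Questions of this type are classical for two-valued and lognormal fields (McMillan, 1955; Matheron, 1989). Recently, Emery and Lantuéjoul (2026) studied them for fields with values in a given subset of the real line. For the circle, the closest work is that of Borichev et al. (2017, Section 6), on processes indexed by $\mathbb Z$. They observed that a plane wave with random frequency and uniform phase realizes any spectral measure. Using a theorem of Eremenko and Ostrovskii (2007), they also proved that only plane waves have their spectrum in an arc of length less than $\pi$. Their example has mean zero, however, whereas a circular trend is defined only if the errors have a nonzero mean resultant length.

In the present work, it is shown that a nonzero mean resultant length excludes standard models whose spectral densities are positive everywhere. These include the Gaussian model and all sufficiently smooth Matérn models, although the spectra of the latter decay only polynomially. The main result gives the growth of the largest admissible Matérn smoothness at both ends of the range of concentrations. To our knowledge, the existence of such a limit had not been noticed.

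Section 2 describes the error model. The main results are stated in Section 3 and applied to common correlation families in Section 4. Section 5 discusses limitations and open problems. The proofs are given in the Appendix.

## 2 Error models and admissible correlations

This section introduces the error process (Section 2.1) and the notion of admissibility (Section 2.2).

Throughout, $|\cdot|$ is the Euclidean norm of a vector or tensor, $\nabla^j$ is the tensor of derivatives of order $j$, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $d$ unless otherwise stated.

### 2.1 A circular error process

Meilán-Vila et al. (2021) considered the model $\Theta_i=[m(X_i)+\varepsilon(X_i)]\pmod{2\pi}$, with $X_i\in\mathbb R^d$, $\mathbb E[\sin\varepsilon(x)]=0$ and

$$
\begin{aligned}
\operatorname{Cov}[\sin\varepsilon(x),\sin\varepsilon(x')]&=\sigma_1^2\rho_1(x-x'),\\
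\operatorname{Cov}[\cos\varepsilon(x),\cos\varepsilon(x')]&=\sigma_2^2\rho_2(x-x').
\end{aligned}\tag{1}
$$

They also specify a cross-covariance, which will not be needed. The mean resultant length $\ell=\mathbb E[\cos\varepsilon(x)]$ satisfies $\sigma^2:=\sigma_1^2+\sigma_2^2=1-\ell^2$, and we assume that $0<\ell<1$. In terms of the *pooled correlation* $\rho=(\sigma_1^2\rho_1+\sigma_2^2\rho_2)/\sigma^2$, model (1) implies

$$
\mathbb E\,e^{i\varepsilon(x)}=\ell,\qquad
\mathbb E\cos[\varepsilon(x)-\varepsilon(x')]=\ell^2+(1-\ell^2)\rho(x-x').\tag{2}
$$

The second expression is the cosineogram of Morphet (2009).

### 2.2 Admissible correlation functions

A function $\rho$ is called *$\ell$-admissible* if some circular random field on $\mathbb R^d$ satisfies (2). Neither strict stationarity nor any marginal distribution is imposed. The class of $\ell$-admissible functions has two basic properties.

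- **(P1)** It is closed under changes of range and under mixtures. Indeed, mixing fields with the same mean preserves (2).
- **(P2)** It is closed under pointwise limits. Indeed, the laws on a product of circles form a weakly compact set, and the moments in (2) are continuous functions of the law.

Compactness also covers the setting of Meilán-Vila et al. (2021), where the domain is fixed and the range shrinks. If $\rho(a_n\,\cdot)$ can be realized on a fixed ball for a sequence $a_n\to\infty$, then $\rho$ is $\ell$-admissible.

By (P1), the range of a model is immaterial. The Matérn correlation with smoothness $\nu>0$ will be written as

$$
M_\nu(x)=\mathbb E\exp\{-\nu|x|^2/(4G_\nu)\},
$$

where $G_\nu$ is a gamma variable with shape $\nu$ and unit scale. Its spectral density is

$$
f(\xi)=c_\nu\,(1+|\xi|^2/\nu)^{-q},\qquad q=\nu+d/2.\tag{3}
$$

The case $\nu=1/2$ is the exponential model. As $\nu\to\infty$, one has $c_\nu\to\pi^{-d/2}$ and $M_\nu(x)\to e^{-|x|^2/4}$.

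## 3 Theoretical results

Rapidly decreasing spectra are considered in Section 3.1, and the Matérn family in Section 3.2.

### 3.1 Rapidly decreasing spectra

**Theorem 1.** *Let $0<\ell<1$. Let $\rho$ be a continuous correlation function that vanishes at infinity and whose spectral measure $F$ satisfies*

$$
\lim_{R\to\infty}\frac{-\log F(|\xi|>R)}{R\log R}=\infty.\tag{4}
$$

*Then no circular random field satisfies (2), even on a ball. Conversely, for every $K>0$ there is an integrable $\ell$-admissible correlation with $F(|\xi|>R)\le e^{-KR\log R}$ for all large $R$.*

**Remark 3.1.** In particular, $\rho_1$ and $\rho_2$ in (1) cannot both be Gaussian, whatever their ranges. The proof rests on the classical fact that an entire function of modulus one on the real axis has no zeros. For compactly supported $F$, the conclusion is essentially contained in Borichev et al. (2017). The contribution of Theorem 1 is the sharp threshold (4).

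### 3.2 The Matérn family

**Theorem 2.** *For every $d\ge1$ and $0<\ell<1$ there is a number $\nu_d(\ell)\in[1/2,\infty)$ such that $M_\nu$ is $\ell$-admissible if and only if $\nu\le\nu_d(\ell)$. Moreover:*

*(a) For every $\delta>0$ and all sufficiently small $\ell$,*

$$
\ell^{-4/d+\delta}\le\nu_d(\ell)\le C\,\ell^{-4/d}\log^4(1/\ell).
$$

*(b) For all $\ell$ sufficiently close to one, with $\Lambda=-\log(1-\ell)$,*

$$
c\,\frac{\Lambda^2}{\log\Lambda}\le\nu_d(\ell)\le C\,\frac{\Lambda^2}{\log\Lambda}.
$$

**Remark 3.2.** The two rates can be explained informally. For large $\nu$, the field $e^{i\varepsilon}$ is close to a plane wave on balls of radius about $\nu^{1/4}$. Its mean must then come from regions of this size where the direction is almost constant, and these must cover a proportion of order $\ell$ of the space. They create a spectral peak of height $\ell\nu^{d/4}$ near the origin. Since (3) is bounded uniformly in $\nu$, this leads to (a).

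When $\ell$ is close to one, small oscillations can supply only the frequencies up to about $\Lambda/\sqrt\nu$. Higher frequencies require long, rare episodes of full rotation. These also create a peak near the origin, which is tolerable only if they carry a polynomially small part of the variance. Hence $\Lambda/\sqrt\nu$ must be at least of order $\sqrt{\log\nu}$, which leads to (b).

## 4 Illustration with standard models

The two examples proposed by Meilán-Vila et al. (2021) are the exponential and the rational quadratic models. Both are admissible.

**Proposition 1.** *Let $0<\ell<1$.*

*(a) The exponential model is $\ell$-admissible, with $\rho_1=\rho_2$.*

*(b) The rational quadratic model $(1+|x|^2)^{-1}$ is $\ell$-admissible.*

*(c) If $4^\nu\ell^2\le1/5$, then (1) can be realized with $\rho_1=\rho_2=M_\nu$ and $\sigma_1=\sigma_2$.*

Part (a) is the known mosaic construction (see Schwab et al., 2017). In the other direction, (P2) and Theorem 1 exclude all models sufficiently close to the Gaussian one. The consequences are collected in Table 1.

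**Table 1.** Admissibility of the pooled correlation for a fixed $\ell\in(0,1)$.

| Model | Admissible? |
|---|---|
| Exponential, rational quadratic | Yes |
| Matérn | If and only if $\nu\le\nu_d(\ell)$ |
| Powered exponential, $\exp(-\lvert x\rvert^\alpha)$ | Not for $\alpha$ close to 2 |
| Cauchy, $(1+\lvert x\rvert^2)^{-\beta}$ | Not for large $\beta$ |
| Gaussian with a nugget | Not for a small nugget |
| Gaussian | No |

## 5 Conclusions, limitations, and further research

Positive definiteness and short range do not guarantee that sine and cosine covariances belong to a circular error process. The available smoothness is limited by the concentration of the errors. This does not affect the variance formula of Meilán-Vila et al. (2021), but it restricts the models to which that formula can be applied. No restriction arises for the latent covariance of a wrapped or projected process.

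The impossibility results cover model (1) with $\rho_1=\rho_2$. The matching constructions prescribe only the pooled correlation, and they are strictly stationary but not ergodic. The largest smoothness might be smaller if one required ergodicity or $\rho_1=\rho_2$.

Finally, Theorem 2(a) leaves a factor $\ell^{o(1)}$ undetermined, and the constants in the proofs are too crude to give useful numerical values. Computing $\nu_2(\ell)$ for moderate $\ell$ would be of practical interest.

## Appendix A. Proofs of the impossibility results

Suppose that (2) holds with $\rho$ continuous, and set $Z=e^{i\varepsilon}$. After multiplying $\varepsilon$ by an independent random sign, we may assume that

$$\mathbb E[Z(x)\overline{Z(x')}]=\ell^2+\sigma^2\rho(x-x').$$

The field is mean-square continuous, and we take a measurable version. For $z=x+iy\in\mathbb C^d$, write $X^*(z)=\overline{X(\bar z)}$, and let $B(z,r)$ be the complex ball. Four standard facts will be used.

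- **(T1) Three lines.** Let $X$ be a random entire function such that $n(y)=\sup_x\|X(x+iy)\|_2$ is locally bounded. Then $n(\theta y)\le n(0)^{1-\theta}n(y)^\theta$ for $0\le\theta\le1$. This is the scalar theorem applied to $\zeta\mapsto\mathbb E[X(x+\zeta y)\cdot U]$, with $\|U\|_2=1$.
- **(T2) Interior estimates.** If $\phi$ is holomorphic on $B(z,r)$ and $j\ge1$, then $|\nabla^j\phi(z)|$ is at most $C_jr^{-j}$ times the average of $|\operatorname{Im}\phi|$ over that ball.
- **(T3) Two constants** (Ransford, 1995, Section 4.3). Let $h$ be holomorphic on $\{|\zeta|<R\}\subset\mathbb C$, with $|h|\le A$, and $|h|\le a\le A$ on the real diameter. Then $|h(\zeta)|\le a(A/a)^{2|\zeta|/R}$.
- **(T4) Quadratic phases** (Stein and Wainger, 2001, Proposition 2.1). If $\psi$ is smooth and supported in the unit ball, and $p$ is a real polynomial of degree at most two, then $|\int\psi e^{ip}|\le C_\psi|\nabla p(0)|^{-1/2}$.

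### A.1 Proof of the first assertion of Theorem 1

By (4), $F(|\xi|\ge k)\le C_K(k!)^{-K}$ for every $K\ge1$. Summing over $k$ gives

$$\int e^{2s|\xi|}dF\le C_K\exp(2s+Ke^{2s/K}),\qquad s\ge0.$$

Hence the Taylor series of $Z$ at the center of the ball, formed with mean-square derivatives, converges almost surely on $\mathbb C^d$. Its sum is an entire version of $Z$. By analytic continuation, it satisfies (2) on $\mathbb R^d$ and $ZZ^*=1$ on $\mathbb C^d$. Moreover, for every $a>0$,

$$\log^+\|Z(x+iy)\|_2\le C_ae^{a|y|}.$$

Thus $Z=e^{i\phi}$ with $\phi$ entire, and $|\operatorname{Im}\phi(z)|\le\log^+|Z(z)|+\log^+|Z(\bar z)|$. For any random variable $X$, one has $\|\log^+|X|\|_2\le1+\log^+\|X\|_2$. Therefore (T2) gives

$$n(y):=\sup_x\|\nabla\phi(x+iy)\|_2\le C_ae^{a|y|}.$$

By (T1), $n(y)\le n(0)^{1-1/k}n(ky)^{1/k}$. Letting $k\to\infty$ and then $a\to0$ yields $n(y)\le n(0)$. By Liouville's theorem in $L^2$, $\nabla\phi$ equals a random vector $\omega$ that does not depend on $z$. Hence $Z(x)=Z(0)e^{i\omega\cdot x}$.

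The averages of $Z$ over large balls therefore converge to $Z(0)\mathbf 1_{\{\omega=0\}}$, which has modulus 0 or 1. Since $\rho$ vanishes at infinity, they also converge in $L^2$ to $\ell\in(0,1)$. This is a contradiction. The converse assertion is proved in Appendix B.1. ∎

### A.2 Existence of $\nu_d(\ell)$

If $\nu'<\nu$, then $G_{\nu'}$ is distributed as $G_\nu$ times an independent beta variable. So $M_{\nu'}$ is a scale mixture of $M_\nu$. By (P1), the admissible values of $\nu$ form an interval starting at zero, and it contains $1/2$ by Proposition 1(a). If the interval were unbounded, (P2) would make the Gaussian model admissible. It contains its right endpoint, again by (P2). ∎

### A.3 An analytic phase for Matérn fields

A Matérn field is not analytic, but for large $\nu$ it is exponentially close to one with an analytic phase. Set

$$Y=\sqrt\nu/1000,\qquad\kappa=Y^{-1}\log(Y/\sigma).$$

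**Lemma 1.** *Suppose that (2) holds with $\rho=M_\nu$ and $\nu\ge C$. There is a random holomorphic function $\phi$ on $B(0,Y)$, real at real points, such that, on this ball,*

$$
\|e^{i\phi(x)}-Z(x)\|_2\le Ce^{-\nu/12},\qquad|\nabla^j\phi|\le C_jY^{2-j}\quad(j\ge1),\tag{5}
$$

$$
\mathbb E\,e^{-2\operatorname{Im}\phi(x+iy)}=\ell^2+\sigma^2H(y)+O(e^{-\nu/12}),\tag{6}
$$

$$
\|\nabla\phi(x+iy)\|_2\le C\sigma e^{\kappa|y|}.\tag{7}
$$

*Here $H$ is an even function with $ce^{|y|^2}\le H(y)\le Ce^{3|y|^2}$.*

*Proof.* Fix a smooth radial function $0\le\eta\le1$ that equals one on $\{|\xi|\le1\}$ and vanishes on $\{|\xi|\ge2\}$. Let $V$ be the convolution of $Z$ with the kernel whose Fourier transform is $\eta(\xi/\sqrt\nu)$. This kernel is entire, and its $L^1$ norm on $\mathbb R^d+iy$ is at most $Ce^{3\sqrt\nu|y|}$. Hence $V$ is entire and

$$
|V(x+iy)|+\nu^{-1/2}|\nabla V(x+iy)|\le Ce^{3\sqrt\nu|y|}.\tag{8}
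$$

The spectral representation gives $\|V(x)-Z(x)\|_2^2\le\int_{|\xi|>\sqrt\nu}f\le Ce^{-\nu/2}$ and

$$
\mathbb E|V(x+iy)|^2=\ell^2+\sigma^2H(y),\qquad H(y)=\int e^{-2\xi\cdot y}\eta^2(\xi/\sqrt\nu)f(\xi)\,d\xi.
$$

One has $f\le Ce^{-2|\xi|^2/5}$ for $|\xi|\le2\sqrt\nu$, and $f\ge ce^{-|\xi|^2}$ for $|\xi|\le\sqrt\nu$. These inequalities give the bounds on $H$, and also $\|\nabla V(x)\|_2\le C\sigma$.

Let $G=VV^*-1$. At real points $|G|\le C|V-Z|$, so $\|G(x)\|_2\le Ce^{-\nu/4}$. Applying (T1) between heights $0$ and $\sqrt\nu$, and using (8), we obtain

$$
\|G(x+iy)\|_2\le Ce^{-\nu/4+7\sqrt\nu|y|}\le Ce^{-\nu/5},\qquad|y|\le5Y.
$$

For $|\operatorname{Im}z|\le Y$, let $\mathcal E_z$ be the event that $|G|\le e^{-\nu/10}$ on $B(z,3Y)$. The supremum of $|G|^2$ on that ball is at most $C$ times its average on $B(z,4Y)$. Hence $\mathbb P(\mathcal E_z^c)\le Ce^{-\nu/5}$.

On $\mathcal E_z$, the function $V$ has no zeros in $B(z,3Y)$. There we can write

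$$V=(1+G)^{1/2}e^{i\phi},\qquad V^*=(1+G)^{1/2}e^{-i\phi},$$

with $\phi$ holomorphic. By (8), $|\operatorname{Im}\phi|\le CY^2$. So (T2) gives $|\nabla^j\phi|\le C_jY^{2-j}$ on $B(z,2Y)$.

Consider the entire function $\Omega=(V^*\nabla V-V\nabla V^*)/(2i)$. On $\mathcal E_z$, it equals $(1+G)\nabla\phi$ in $B(z,3Y)$. Using (8) off this event, we get $\|\Omega(z)\|_2\le CY$ whenever $|\operatorname{Im}z|\le Y$. At real points, $\|\Omega\|_2\le C\sigma$. Therefore (T1) gives

$$\|\Omega(x+iy)\|_2\le C\sigma e^{\kappa|y|},\qquad|y|\le Y.$$

Finally, take the function $\phi$ associated with $z=0$ on $\mathcal E_0$, and put $\phi=0$ off this event. It is real at real points, because there $|V|^2=1+G$. The bound $|\nabla\phi|\le2|\Omega|$ proves (7). By (8), on $B(0,Y)$ we have $|V|\le Ce^{0.003\nu}$ and $\|e^{i\phi}-V\|_2\le Ce^{-0.097\nu}$. This gives (6) and the first part of (5). ∎

Two consequences will be used. First, by Taylor's formula and (5),

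$$
\operatorname{Im}\phi(x+iy)=y\cdot\nabla\phi(x)+O(|y|^3/Y).\tag{9}
$$

Second, fix a smooth probability density $\psi$ supported in the unit ball, and let $A_t=\int\psi(u)e^{i\phi(tu)}du$. The same average of $Z$ has mean $\ell$ and variance $\sigma^2\int|\hat\psi(t\xi)|^2f(\xi)\,d\xi$. Since $f\le C$, (5) implies

$$
\mathbb EA_t=\ell+O(e^{-\nu/12}),\qquad\mathbb E|A_t-\ell|^2\le C\sigma^2t^{-d}+Ce^{-\nu/6},\qquad0<t<Y.\tag{10}
$$

We write $\omega=\nabla\phi(0)$.

### A.4 The upper bound in Theorem 2(a)

We may assume that $\nu$ is large. Taking $y$ to be plus or minus a coordinate vector in (6) and (9) gives $\mathbb E\,e^{2|\partial_k\phi(x)|}\le C$ for $|x|\le Y/2$. Apply a union bound over the integer points, and use $|\nabla^2\phi|\le C$. This gives an event $\mathcal F$, with $\mathbb P(\mathcal F^c)\le C\nu^{-d}$, on which $|\nabla\phi(x)|\le C\log\nu$ at all real points with $|x|\le Y/3$.

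On $\mathcal F$, apply (T3) to $\zeta\mapsto\partial_k\phi(x+\zeta e)$, where $|x|\le Y/6$, $e$ is a real unit vector and $R=Y/6$. This function is then bounded by $C\log\nu$ for $|\zeta|\le R/\log\nu$. Cauchy's estimates and polarization yield

$$|\nabla^j\phi(x)|\le C_j(\log\nu)^jY^{1-j}.$$

Take $t=c_0\sqrt Y/\log\nu$, with $c_0$ a small constant. On $\mathcal F$, we then have $t^j|\nabla^j\phi(x)|\le1/2$ for $|x|\le t$ and $2\le j\le d+1$. Integrating by parts $d+1$ times against $e^{it\omega\cdot u}$ gives

$$|A_t|\le C(1+t|\omega|)^{-d-1}\quad\text{on }\mathcal F.$$

Suppose now that $r\le t$ and $|\omega|\le1/(2r)$. On $\mathcal F$, we have $|\phi(ru)-\phi(0)|\le1$ for $|u|\le1$, and so $|A_r|\ge1/2$. By (10),

$$\mathbb P\big(\mathcal F,\ |\omega|\le1/(2r)\big)\le4\,\mathbb E|A_r|^2\le C(\ell^2+r^{-d}).$$

Using this with $r=2^{-k}t$, we obtain

$$
\ell\le\mathbb E|A_t|+Ce^{-\nu/12}\le C\nu^{-d}+C\sum_{k\ge0}2^{-k(d+1)}(\ell^2+2^{kd}t^{-d})\le C(\ell^2+t^{-d}).
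$$

For small $\ell$, this forces $t\le C\ell^{-1/d}$. That is, $\nu^{1/4}/\log\nu\le C\ell^{-1/d}$, which gives the bound. ∎

### A.5 The upper bound in Theorem 2(b)

Let $\nu=C_0\Lambda^2/\log\Lambda$, and suppose that $M_\nu$ is $\ell$-admissible along a sequence $\ell\to1$. Since $\sigma^2\ge e^{-\Lambda}$ and $\nu/\Lambda\to\infty$, the exponentially small terms in (6) and (10) are negligible in what follows.

Put $y=\sqrt{\log\nu}/10$. Since $\kappa\le1000\Lambda/\sqrt\nu$ eventually, the constant $C_0$ can be chosen so that $\kappa\le y/4$. With $e_1$ the first coordinate vector, define

$$X=\operatorname{Im}\phi(iye_1),\qquad X'=\operatorname{Im}\phi(2iye_1).$$

The function $\operatorname{Im}\phi$ changes sign under conjugation. Hence (6) and (7) give

$$
\mathbb E(\cosh2X-1)\ge c\sigma^2e^{y^2},\qquad
\mathbb E(\cosh2X'-1)\le C\sigma^2e^{12y^2},\qquad
\mathbb EX^2\le Cy^2\sigma^2e^{y^2/2}.
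$$

By the third bound, the event $\{|X|\le1\}$ contributes negligibly to the first. Let $\mathcal G=\{|X|>1\}$. By (9), $X'=2X+o(1)$ uniformly, so $e^{4|X|}\le C(\cosh2X'-1)$ on $\mathcal G$. The Cauchy–Schwarz inequality gives

$$c\sigma^2e^{y^2}\le\mathbb E[e^{2|X|}\mathbf 1_{\mathcal G}]\le C\sigma e^{6y^2}\,\mathbb P(\mathcal G)^{1/2}.$$

Therefore

$$\mathbb P(\mathcal G)\ge c\sigma^2e^{-10y^2}=c\sigma^2\nu^{-1/10}.\tag{11}$$

On $\mathcal G$, (9) also gives $|\omega|\ge1/(2y)$. Take $t=\nu^{1/8}$. On the unit ball, $\phi(tu)$ differs from its quadratic Taylor polynomial by $O(t^3/Y)=o(1)$. Since $t/y\to\infty$, (T4) shows that $|A_t|=o(1)$ uniformly on $\mathcal G$. Thus $|A_t-\ell|\ge1/2$ on $\mathcal G$, and (10) yields $\mathbb P(\mathcal G)\le C\sigma^2\nu^{-d/8}$. This contradicts (11). ∎

## Appendix B. Proofs of the existence results

The fields are obtained by randomly shifting, rotating and dilating periodic patterns, as in spectral simulation. The choice of patterns is guided by Woodward's principle that the spectrum of a slowly modulated wave is close to the distribution of its instantaneous frequency (Blachman and McAlpine, 1969). The distribution of the dilation is then solved for, so that the spectrum is matched exactly.

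### B.1 Blocks and their profiles

Radial functions are written as functions of $s=|\xi|$, but their integrals are taken over $\mathbb R^d$. A spectral density is called admissible if its correlation is $\ell$-admissible. For a finite measure $P$ on $(0,\infty)$, define

$$Pg(s)=\int r^{-d}g(s/r)\,P(dr).$$

A *block* is a smooth function $u:\mathbb R^d\to\mathbb C$ with $|u|=1$, of some period $L$ in each coordinate, whose mean has modulus $\ell$. Given a reference frequency $N$, its *profile* is the probability measure

$$P=\sigma^{-2}\sum_{k\in\mathbb Z^d\setminus\{0\}}|\hat u_k|^2\,\delta_{r_k},\qquad r_k=\frac{2\pi|k|}{LN},$$

where $\hat u_k$ are the Fourier coefficients of $u$.

Multiply $u$ by a constant so that its mean is $\ell$. Let $\xi$ have a radial density $g$, let $O$ be a uniform orthogonal matrix, and let $U$ be uniform on a period cube, all independent. Then $u(|\xi|Ox/N+U)$ is a stationary isotropic field with mean $\ell$, and its correlation has spectral density $Pg$. By (P1),

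$$
\text{every probability density }P_1g_1+P_2g_2,\text{ with profiles }P_j\text{ and radial }g_j\ge0,\text{ is admissible.}\tag{12}
$$

The simplest block is $e^{i\beta\cos x_1}$, with $N=1$ and $J_0(\beta)=\ell$, where $J_k$ is the Bessel function. Its profile $S_\beta$ has mass $2J_k^2(\beta)/[1-J_0^2(\beta)]$ at each integer $k\ge1$. Since $|J_k(\beta)|\le(\beta/2)^k/k!$, this mass is at most $C\beta^{2k-2}$ for $\beta\le1$.

*Proof of the converse in Theorem 1.* Take a smooth radial density $g$ supported in $\{s\le1/K\}$. The correlation with spectral density $S_\beta g$ is rapidly decreasing. Its spectral tail is at most $2\sigma^{-2}\sum_{k>KR}J_k^2(\beta)\le\exp\{-(2K+o(1))R\log R\}$. ∎

With $f$ as in (3), let $\|g\|_f=\sup|g|/f$. Note that $\|g-f\|_f\le1$ implies $g\ge0$. If $g$ is supported in $I$, then

$$
\|Pg\|_f\le\|g\|_f\int\Gamma_I\,dP,\qquad\Gamma_I(r)=\sup_{s\in I}\frac{f(s)}{r^df(rs)}.\tag{13}
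$$

Here $f(s)/f(rs)=(1-a+ar^2)^q$, with $a=s^2/(\nu+s^2)$. So, for every $I$,

$$
\Gamma_I(r)\le r^{-d}\quad(r\le1),\qquad\Gamma_I(r)\le r^{2\nu}\quad(r\ge1).\tag{14}
$$

### B.2 Proof of Proposition 1

(a) Assign independent angles, with a common law having $\mathbb Ee^{i\varepsilon}=\ell$, to the cells of an isotropic Poisson hyperplane tessellation. Both correlations equal the probability that two points share a cell, which is exponential in their distance.

(b) Let $\rho=(1+|x|^2)^{-1}$ and $k=\ell^{-2}-1$. The function $\log(1+k\rho)=\int_0^k(1+t+|x|^2)^{-1}dt$ is positive definite. Wrapping a centered Gaussian field with this covariance gives (2).

(c) The block $(\ell+e^{ix_1})/(1+\ell e^{ix_1})$, with $N=1$, has profile $P=(1-\ell^2)\sum_{k\ge1}\ell^{2k-2}\delta_k$. By (13), (14) and $k\le2^{k-1}$, the operator $P-\mathrm{Id}$ has norm at most

$$\ell^2+\sum_{k\ge2}(4^\nu\ell^2)^{k-1}<1/2.$$

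Hence $P^{-1}f\ge0$, and (12) applies. The block has only nonnegative frequencies, so $\mathbb E[(Z(x)-\ell)(Z(x')-\ell)]=0$. The real part of this identity is $\sigma_1^2\rho_1=\sigma_2^2\rho_2$. ∎

### B.3 Two auxiliary estimates

From now on, $\nu$ is an integer tending to infinity. Put $b=4\sqrt{d\log\nu}$ and $a_0=4b^2/\nu$. Different blocks will be used for low and high frequencies, so write $\Gamma_-=\Gamma_{[0,2b]}$ and $\Gamma_+=\Gamma_{[b,\infty)}$. The function $\log f$ is Lipschitz with constant $q/\sqrt\nu\le2\sqrt\nu$. Together with the formula for $f(s)/f(rs)$, this gives

$$
\begin{aligned}
\Gamma_-(r)&\le\min\{(1-a_0+a_0r^2)^q,\ e^{4b\sqrt\nu(r-1)}\},&&r\ge1,\\
\Gamma_+(r)&\le e^{-b^2/2}r^{-d}=\nu^{-8d}r^{-d},&&r\le1/2.
\end{aligned}\tag{15}
$$

Fix $\mu\in(1,2)$. A function is *Gevrey* if, for some $A$, its $k$th derivatives are bounded by $A^{k+1}(k!)^\mu$ for all $k$. Since $\mu>1$, Gevrey cutoff functions exist.

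**Lemma 2.** *Let $\Phi$ be real, with $|\nabla^k\Phi|\le K^{k-1}((k-1)!)^\mu$ for all $k\ge1$. Then $|\nabla^je^{iN\Phi}|\le(N+Kj^\mu)^j$.*

The hypothesis holds, for some $K$, whenever $\nabla\Phi$ is Gevrey and $|\nabla\Phi|\le1$.

*Proof.* Put $K'=Kj^{\mu-1}$, so that $|\nabla^k\Phi|\le(k-1)!\,K'^{\,k-1}$ for $k\le j$. Faà di Bruno's formula bounds $|\nabla^je^{iN\Phi}|$ by the sum, over the partitions of $\{1,\dots,j\}$ into sets $E$, of $\prod_EN(|E|-1)!\,K'^{\,|E|-1}$. This sum counts permutations by their cycles, and equals $\prod_{k=0}^{j-1}(N+kK')$. ∎

**Lemma 3.** *Let $K$ be fixed, and suppose that the probability measure $P$ satisfies*

$$\int r^{2j}dP\le2(1+Kj^\mu/N)^{2j},\qquad j\ge0.\tag{16}$$

*(i) If $N\ge\nu^3$, then $\int_{r\ge1}\Gamma_+^2\,dP\le2+o(1)$.*

*(ii) If $N\ge b^2\nu^{\mu-1/2}$, then $\int_{r\ge1}\Gamma_-^2\,dP=O(1)$.*

*Proof.* For (i), use (14) and take $j=2\nu$ in (16). For (ii), (15) bounds the integral by

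$$\sum_{j=0}^{2q}\binom{2q}{j}a_0^j(1-a_0)^{2q-j}\int r^{2j}dP.$$

For $j\le N^{1/3}$, the moments are at most $2e^{2K}$, and the weights sum to at most one. For larger $j$, the weight is at most $(Cb^2/j)^j$. The corresponding term is then at most

$$2\big[Cb^2(N^{-1/3}+K^2\nu^{2\mu-1}N^{-2})\big]^j,$$

and the quantity in brackets tends to zero. ∎

### B.4 The lower bound in Theorem 2(a)

Let $\lambda=\ell^{1/d}\to0$ and $\nu=\lceil\lambda^{-4/(4\mu-3)}\rceil$. We show that $f$ is admissible. This suffices, since $\mu$ can be taken arbitrarily close to one. In this subsection, constants may depend on $\mu$.

*Step 1: two blocks.* Let $h:\mathbb R\to[-1,1]$ be a fixed Gevrey function equal to one outside $[0,1]$. Let $N$ be such that $N\int(1-h)\in2\pi\mathbb N$. Then

$$w(t)=\exp\Big(iN\int_0^th\Big)-e^{iNt}$$

vanishes outside $[0,1]$. Put $T=|\int w|$. Two choices are made.

- *Low frequencies.* The function $h$ has exactly two zeros, both simple, with different values of $|h'|$. The number $N$ is the least allowed value above $b^2\nu^{\mu-1/2}$. In the stationary phase formula (Stein, 1993, Chapter VIII), the two zeros contribute terms of different moduli $(2\pi/(N|h'|))^{1/2}$, with remainder $O(1/N)$. Hence $T\asymp N^{-1/2}$. Van der Corput's lemma near the zeros, and integration by parts elsewhere, give $|\hat w(\xi)|\le CN^{-1/2}$ for $|\xi|\le s_0N$, with some fixed $s_0\in(0,1)$.
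- *High frequencies.* The function $h$ is nonnegative, with zero set $[1/3,2/3]$. The number $N$ is the least allowed value above $\nu^3$. By the Riemann–Lebesgue lemma, $T\to1/3$.

Let $L$ be the largest multiple of $2\pi/N$ not exceeding $2T/\lambda$. Then $L\asymp\nu^{(\mu-1)/2}/b$ in the first case, and $L\asymp1/\lambda=O(\nu^{5/4})$ in the second. In both cases $L\to\infty$.

Choose $\tau\in[1,2]$ with $|1+e^{iN\tau}|\,T=\lambda L$. Let $v$ be the function of period $L$ given by

$$v(t)=e^{iNt}+w(t)+e^{iN\tau}w(t-\tau),\qquad0\le t\le L.$$

Its mean has modulus $\lambda$. Also $v=e^{iN\Psi}$, where $\Psi'$ equals $h(t)$ on $[0,1]$, $h(t-\tau)$ on $[\tau,\tau+1]$, and one on the rest of the period.

Therefore $u(x)=\prod_{j=1}^dv(x_j)$ is a block. With reference frequency $N\sqrt d$, denote its profile by $P_-$ in the first case and by $P_+$ in the second. Lemma 2, applied to $\Phi=d^{-1/2}\sum_j\Psi(x_j)$, and Parseval's identity show that both profiles satisfy (16).

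*Step 2: the profiles act almost as the identity.* The Fourier coefficient of $v$ at frequency $N$ is $1+O(1/L)$. Hence $P_\pm(\{1\})\to1$. We claim that

$$\int_{r\ne1}\Gamma_\pm\,dP_\pm\to0.\tag{17}$$

On $r>1$, this follows from Lemma 3 and the Cauchy–Schwarz inequality. On any fixed interval $[r_0,1)$ with $r_0>0$, it follows from (14). It remains to consider small $r$.

For $P_+$, (15) bounds the integral over $r\le1/2$ by $C\nu^{-8d}(LN)^d\to0$. For $P_-$, if $r_k\le s_0/\sqrt d$, then every coordinate of the frequency is at most $s_0N$ in absolute value. Hence $|\hat u_k|^2\le C(NL^2)^{-d}$. These terms contribute at most

$$C(NL^2)^{-d}\sum_{0<|k|\le LN}(LN/|k|)^d\le CL^{-d}\log(LN)\to0.$$

This proves (17).

*Step 3: exact matching.* Define $\mathcal Tg=P_-(g\mathbf 1_{s\le b})+P_+(g\mathbf 1_{s>b})$. By (13) and (17), $\mathcal T-\mathrm{Id}$ tends to zero in operator norm for $\|\cdot\|_f$. So, for small $\ell$, the function $g=\mathcal T^{-1}f$ exists and is nonnegative. By (12), $f=\mathcal Tg$ is admissible. ∎

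### B.5 The lower bound in Theorem 2(b)

Let $\ell\to1$, and let $\nu$ be the largest integer with $5b\sqrt\nu\le\Lambda$. Then $\nu\asymp\Lambda^2/\log\Lambda$, and eventually $\Lambda\le\nu$. Let $\beta$ be the least positive solution of $J_0(\beta)=\ell$. Then $\beta^2\asymp e^{-\Lambda}$, so $\beta^2e^{4b\sqrt\nu}\to0$. By (13) and (15),

$$
\|S_\beta g-g\|_f=o(1)\,\|g\|_f\quad\text{for }g\text{ supported in }[0,2b].\tag{18}
$$

The same holds for smaller values of $\beta$. This takes care of the low frequencies.

The block for high frequencies will have a narrow spectral peak in place of a dominant atom. We first use it to match $f$ up to an exponentially small error, and then remove that error.

*Step 1: a block for high frequencies.* Let $\mathbb B$ be the real unit ball, with volume $v_d$, and fix a small $\theta>0$. Choose a radial Gevrey function $\Phi$ supported in $\mathbb B$, with $|\nabla\Phi|\le1$, and a smooth function $0\le\zeta\le1$, such that

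$$|\nabla\Phi|=1\text{ on the support of }\zeta,\qquad\int_{\mathbb B}(1-\zeta)^2\le\theta^2.$$

For instance, take $\Phi$ constant near the origin, with radial slope $-1$ on most of $\mathbb B$. With $N=\nu^6$, put

$$w=e^{iN\Phi}-1=\zeta e^{iN\Phi}-\zeta+(1-\zeta)w.\tag{19}$$

Direct differentiation gives $(\Delta+N^2)(\zeta e^{iN\Phi})=O(N)$. In particular, $\int\zeta e^{iN\Phi}=O(1/N)$, and so $\int w=-v_d+O(\theta)+o(1)$. By continuity, there is $L$ with $|1+L^{-d}\int w|=\ell$ and $L^d\sigma^2=2v_d+O(\theta)+o(1)$.

Extend $1+w$ periodically from $[-L/2,L/2]^d$. This is a block. Let $P$ be its profile for the reference frequency $N$. It satisfies (16), by Lemma 2 and because $w$ is supported in $\mathbb B$.

Apply Parseval's identity on the period cube to the three terms in (19):

- the first has $L^2$ norm $O(\nu^5/N)=o(1)$ outside the frequencies with $|\log r|\le\nu^{-5}$;
- the second has norm $o(1)$ on the frequencies with $r>1/2$;
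- the third has norm at most $2\theta$.

Let $P^0$ be the restriction of $P$ to $\{|\log r|\le\nu^{-5}\}$. Its mass is therefore $\alpha=1/2+O(\theta)+o(1)$. The measure $P-P^0$ has mass at most $C\theta^2+o(1)$ on $r>1/2$.

Every mass $|\hat u_k|^2/\sigma^2$, with $k\neq0$, is at most $CL^{-d}$. Hence

$$\int_{r\le1/2}r^{-d}dP\le CN^d\log(LN)\le C\nu^{6d+1}.$$

Combining these bounds with (14), (15), Lemma 3(i) and the Cauchy–Schwarz inequality gives

$$\int\Gamma_+\,d(P-P^0)\le C\theta+o(1).\tag{20}$$

*Step 2: approximate matching.* The operator $\mathcal D=s\,d/ds$ commutes with dilations, and hence with all the operators $P$. For $k\le k_0:=3\nu$, define

$$\|g\|_{f,k}=\max_{j\le k}\nu^{-4j}\|\mathcal D^jg\|_f.$$

As a function of $\log s$, $\log f$ is holomorphic in the strip of half-width $\pi/4$, with derivative bounded by $2q$. Cauchy's estimate gives $|\mathcal D^jf|\le e\,j!\,(2q)^jf$. So $\|f\|_{f,k_0}=1$ for large $\nu$.

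Let $0\le\chi\le1$ be a fixed Gevrey function of $\log(s/b)$, equal to one for $s\le b$ and to zero for $s\ge2b$. Then $|\mathcal D^j\chi|\le(C\nu^2)^j$ for $j\le k_0$. By Leibniz's rule, multiplication by $\chi$ or by $1-\chi$ increases each norm $\|\cdot\|_{f,k}$ by a factor of at most $(1+C\nu^{-2})^{k_0}\le2$.

The mean value theorem in $\log r$ gives

$$\|\alpha^{-1}P^0g-g\|_{f,k}\le C\nu^{-1}\|g\|_{f,k+1}.$$

Now define

$$\mathcal Tg=S_\beta(\chi g)+\alpha^{-1}P((1-\chi)g),\qquad\mathcal R=\mathrm{Id}-\mathcal T.$$

Fix $\theta$ small enough. By (18), (20) and the preceding estimates, for large $\nu$,

$$\|\mathcal Rg\|_{f,k}\le\tfrac14\|g\|_{f,k+1},\qquad k<k_0.$$

Let $g_0$ be a radial probability density with $\|g_0-f\|_{f,k_0}\le1/4$, and put $g=\sum_{j<k_0}\mathcal R^jg_0$. Then $\|g-f\|_f\le1/4+5/12$, so $g\ge0$. Moreover, $\mathcal Tg=g_0-\mathcal R^{k_0}g_0$. Normalizing $\mathcal Tg$ and using (12), we obtain an admissible density $g_1$ with

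$$\|g_1-g_0\|_f\le C\,64^{-\nu}.\tag{21}$$

*Step 3: a family of exact corrections.* Put $\gamma=4^{-\nu}$ and $\ell''=J_0(\gamma)$. Since $\gamma^2=o(1-\ell)$, there is $\beta'\in(0,\beta)$ such that $\ell'=J_0(\beta')$ satisfies $\ell'\ell''=\ell$. Let

$$f_1=S_{\beta'}(\chi f)\Big/\int\chi f.$$

By (18) and $\int\chi f\to1$, we have $\|f_1\|_{f,k_0}\le3$.

Take two independent fields as in Appendix B.1. The first has mean $\ell'$ and spectral density $f_1$. The second has mean $\ell''$ and spectral density $S_\gamma g$, where $g$ is any radial probability density. Their product has modulus one and mean $\ell$. Its spectral density is $(1-a)f_1+a\,\mathcal Ug$, where

$$
a=\frac{1-\ell''^2}{1-\ell^2}\ge c\,16^{-\nu},\qquad
\mathcal Ug=\ell'^2S_\gamma g+(1-\ell'^2)\,f_1*S_\gamma g.
$$

By (14), the norm of $S_\gamma-\mathrm{Id}$ is at most $C\sum_{k\ge2}(\gamma^24^\nu)^{k-1}\to0$. By the Lipschitz bound on $\log f$, convolution with $(1-\ell'^2)f_1$ has norm at most

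$$(1-\ell'^2)\int e^{2\sqrt\nu|\xi|}f_1\le C\sum_{k\ge1}(\beta^2e^{4b\sqrt\nu})^k\to0.$$

Hence $\mathcal U-\mathrm{Id}$ tends to zero in norm, and $\mathcal U$ preserves integrals. So, if $h$ is a radial probability density with $\|h-f\|_f\le1/2$, then $\mathcal U^{-1}h$ is also a probability density. Consequently, $(1-a)f_1+ah$ is admissible for every such $h$.

*Step 4: exact matching.* Apply Step 2 to

$$g_0=f+(1-a)(f-f_1)/19.$$

This is a probability density with $\|g_0-f\|_{f,k_0}\le4/19$. With $g_1$ as in (21), put $h=f+19(g_0-g_1)/a$. Then $\int h=1$ and $\|h-f\|_f\le C4^{-\nu}$, so Step 3 applies to $h$. Finally,

$$f=\frac{19}{20}\,g_1+\frac1{20}\big[(1-a)f_1+ah\big].$$

Thus $f$ is a mixture of two admissible densities, and $\nu_d(\ell)\ge\nu\ge c\Lambda^2/\log\Lambda$. This completes the proof of Theorem 2. ∎
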